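# Leaf Relevance in Game Tree Search: from a Factor of 2 to 1+ε in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian game tree searcher must decide which leaves to expand next. For minimax trees with independent, finitely supported leaf values, Baum and Smith defined a relevance $\delta^L$ that accounts for the interaction of leaf $L$ with all other leaves. They could not compute it efficiently, but proved that their "expected step size" $V_L$ approximates it within a factor of 2. We replace 2 by $1+\epsilon$ in the same model. A deterministic algorithm attains this relative accuracy at all leaves at once, using $O(\epsilon^{-1/2}K\log K)$ exact arithmetic operations. Here $K$ is the total number of point masses at the leaves, and the tree may have any shape. A near-linear algorithm with polylogarithmic dependence on $1/\epsilon$ would give a near-linear algorithm for 3SUM on integers of polynomial size. We also settle Baum and Smith's claim that the factor 2 extends to sets of $k$ leaves. It holds for $k\le2$ and fails for every $k\ge3$, where the best factor lies between $\sqrt k$ and $2\sqrt{k-1}$.

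## 1 Introduction

A selective game playing program spends its time on the leaves it considers most relevant. In the approach of Baum and Smith [2, 3], each leaf carries a probability distribution, describing what deeper search might reveal about its value. These distributions determine how much the program stands to lose by playing its current favorite move. A leaf is relevant if learning its value would change that assessment.

But when is the leaf's value learned? If it is learned first, the expected absolute change is the *expected step size* $V_L$. If it is learned last, the expected absolute change is $\delta^L$. Baum and Smith argue for $\delta^L$, since it credits a leaf for every combination of other leaf values in which it matters. They compute $V_L$, and their main theorem justifies the substitution:

$$V_L\le\delta^L\le2V_L. \tag{1}$$

Could a better analysis lower the 2? Could a better algorithm? And does (1) survive when many leaves are expanded together, as they are in practice?

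We work with their model of a minimax tree with independent, finitely supported leaf values. There the analysis cannot be improved: we give game trees on which $\delta^L/V_L$ approaches 2. The algorithm can be. We estimate every $\delta^L$ within a factor $1+\epsilon$, in a near-linear number of arithmetic operations. The guarantee is relative, so it applies even to leaves that matter with exponentially small probability. For sets of $k$ leaves, (1) is false as soon as $k\ge3$, and the correct factor has order $\sqrt k$.

The algorithm has three ingredients. First, the two ends of a leaf's Alpha-beta window are independent, which reduces $\delta^L$ to one-dimensional integrals of products of monotone functions. Second, these functions can be sampled for all leaves together, by adding point masses of probability zero and running an influence function computation. Third, $O(\epsilon^{-1/2})$ well chosen samples per integral suffice.

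### 1.1 Relation to earlier work

Palay [14] propagated distributions up game trees. Russell and Wefald [16] chose expansions by their immediate utility. McAllester [12] considered sets of leaves that could jointly change the root, and Rivest [15] differentiated a smoothed root value.

The closest work is that of Baum and Smith. The model, both relevance measures and the top-down computation of influence functions are theirs. All our references to their statements are to the 1995 report [2]. They show that $V_L=\delta^L$ for a leaf with two point masses, and sharpen (1) when the extreme masses are heavy. Their tightness example concerns a matrix lemma rather than a game tree.

Later work develops Bayesian propagation and values of computation, largely for Monte Carlo tree search [8, 17, 19, 20]. We know of no earlier near-linear algorithm that improves on the factor 2 for general leaf distributions. In the language of sensitivity analysis, $V_L$ and $\delta^L$ are $L^1$ analogues of first-order and total effects [9].

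Several of our tools are standard: Alpha-beta windows [11], the balancing of expression trees [7, 13], and the counting argument for adaptive bisection [5]. For sets of leaves we use Gaussian isoperimetry [6, 18] to correlate a monotone function with a majority. Such correlations have been much studied on the discrete cube [4, 10].

### 1.2 Outline

§2 gives the model and the main theorem. §3, §4 and §5 supply the three ingredients, and §6 assembles them. §7 treats sets of leaves, §8 treats very high precision, and §9 concludes. The theorems of §7 and §8 are proved in the appendices.

## 2 Expansion relevance

We have a finite tree whose interior nodes are MAX or MIN nodes, each with at least two children. The root is a MAX node. A negamax tree takes this form after changing signs on alternate levels and contracting forced moves.

The $N$ leaves have independent values $X_L$. Each distribution consists of finitely many point masses, or *spikes*, and there are $K$ spikes in all. Let $v_1,v_2,\dots$ be the values of the root's children, with move 1 the current favorite. The loss from playing it is

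$$Q=\max_i v_i-v_1 .$$

For a set $S$ of leaves with complement $\bar S$, put

$$V_S=\mathbf E\big|\mathbf E[Q\mid X_S]-\mathbf EQ\big|,\qquad \delta^S=\mathbf E\big|Q-\mathbf E[Q\mid X_{\bar S}]\big| .$$

These are equations (18) and (19) of [2]. By independence, averaging the second integrand over $X_{\bar S}$ before taking its absolute value gives the first. Hence $V_S\le\delta^S$ by Jensen's inequality.

As in [2], arithmetic operations and comparisons are exact and have unit cost.

**Approximation Theorem.** *Given such a tree and $0<\epsilon\le1$, a deterministic algorithm computes numbers $D_L$ satisfying*

$$V_L\le D_L\le\delta^L\le(1+\epsilon)D_L\qquad\text{for every leaf }L,$$

*in a total of $O(\epsilon^{-1/2}K\log K)$ operations. The implied constant is absolute.*

Since $D_L\ge V_L$, the estimate is never worse than the expected step size. The bound in [2] for computing all $V_L$ is $O(Kd\log b)$, where $d$ is the mean leaf depth and $b$ the geometric mean branching factor. For fixed $\epsilon$, on uniform trees with boundedly many spikes per leaf, both bounds are $O(N\log N)$. Ours stays $O(N\log N)$ when the mean depth has order $N$ and theirs becomes quadratic.

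## 3 Windows. An exact formula

Let $M=\max_{i\ge2}v_i$. Then

$$Q=\max(v_1,M)-v_1=M-\min(v_1,M).$$

If $L$ is not beneath move 1, the term $v_1$ cancels from the definitions of $V_L$ and $\delta^L$. If $L$ is beneath move 1, the term $M$ cancels. So it suffices to solve, twice, the problem in which $Q$ is replaced by the root value $R$ of an arbitrary MAX/MIN tree. By splitting nodes we may take this tree to be binary.

Fix a leaf $L$. It has spikes $x$ with probabilities $p_x$, lying between its extreme spikes $x_{\min}$ and $x_{\max}$. Write $F(t)=\Pr(X_L\le t)$ and $\bar F=1-F$.

Each interior node on the path from the root to $L$ has one off-path child. Let $\alpha$ be the largest value of an off-path child of a MAX node, or $-\infty$ if there is none. Let $\beta$ be the smallest value of an off-path child of a MIN node, or $+\infty$. The variables $\alpha,\beta,X_L$ depend on disjoint sets of leaves, so they are independent. Put

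$$A(t)=\Pr(\alpha\le t),\qquad B(t)=\Pr(\beta>t).$$

For a spike $x$, define

$$\mu_x=\int_{-\infty}^xFAB\,dt,\qquad \nu_x=\int_x^\infty\bar FAB\,dt,\qquad \Gamma=\sum_xp_x(\mu_x+\nu_x).$$

We also need $A$ and $B$ on rescaled axes. For $0\le s<\int_{-\infty}^xF$, let $a(s)$ be the unique solution of $\int_a^xF=s$, and put $u_x(s)=A(a(s))$. For larger $s$, put $a(s)=x_{\min}$ and $u_x(s)=0$.

Likewise, for $0\le s<\int_x^\infty\bar F$, let $b(s)$ solve $\int_x^b\bar F=s$, and put $w_x(s)=B(b(s))$. For larger $s$, put $b(s)=x_{\max}$ and $w_x(s)=0$.

Both $u_x$ and $w_x$ are nonincreasing. A change of variables gives

$$\int_0^su_x=\int_{a(s)}^xFA\,dt,\qquad \int_0^sw_x=\int_x^{b(s)}\bar FB\,dt. \tag{2}$$

**Window Lemma.** *We have $V_L=\sum_xp_x|\mu_x-\nu_x|$ and*

$$\delta^L=\Gamma-2\sum_xp_x\int_0^\infty u_xw_x\,ds. \tag{3}$$

*Moreover,*

$$\Gamma\le2\delta^L\qquad\text{and}\qquad w_x(0)\int_0^\infty u_x+u_x(0)\int_0^\infty w_x\le\mu_x+\nu_x. \tag{4}$$

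**Proof.** Fix all other leaves, and write $R(x)$ for the root value when $X_L=x$. Let $\chi(t)=\mathbf 1[\alpha\le t<\beta]$, so that $\mathbf E\chi=AB$.

Consider whether a node on the path has value greater than $t$. A MAX node inherits the answer from its on-path child if its other child is at most $t$. A MIN node inherits it if its other child exceeds $t$. In the remaining cases the answer does not depend on $x$. Thus $\mathbf 1[R(x)>t]=\mathbf 1[x>t]$ when $\chi(t)=1$, and $\mathbf 1[R(x)>t]$ does not depend on $x$ when $\chi(t)=0$. Integrating over $t$,

$$R(x)-R(x')=\int\chi(t)\big(\mathbf 1[x>t]-\mathbf 1[x'>t]\big)\,dt. \tag{5}$$

Average over $x'$ and write $\bar R=\sum_{x'}p_{x'}R(x')$. This gives

$$R(x)-\bar R=U_x-W_x,\qquad U_x=\int_{-\infty}^x\chi F,\qquad W_x=\int_x^\infty\chi\bar F.$$

Since $\mathbf EU_x=\mu_x$ and $\mathbf EW_x=\nu_x$, the formula for $V_L$ follows. We also get

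$$\delta^L=\sum_xp_x\mathbf E|U_x-W_x|=\Gamma-2\sum_xp_x\mathbf E\min(U_x,W_x).$$

The variables $U_x$ and $W_x$ are dependent, but their minimum is a minimum of independent variables. Define

$$U'=\int_{-\infty}^x\mathbf 1[\alpha\le t]F\,dt,\qquad W'=\int_x^\infty\mathbf 1[t<\beta]\bar F\,dt.$$

If $\alpha<x<\beta$, then $U'=U_x$ and $W'=W_x$. If $\alpha\ge x$, then $U'=U_x=0$. If $\beta\le x$, then $W'=W_x=0$. So in all cases $\min(U_x,W_x)=\min(U',W')$.

Now $U'$ depends only on $\alpha$, and $W'$ only on $\beta$. Except at finitely many $s$, we have $\Pr(U'>s)=u_x(s)$ and $\Pr(W'>s)=w_x(s)$. Hence $\mathbf E\min(U',W')=\int u_xw_x$, which proves (3).

Next, exchanging sums and integrals and using (5),

$$\sum_xp_x(U_x+W_x)=2\int\chi F\bar F=\sum_{x,x'}p_xp_{x'}|R(x)-R(x')|\le2\sum_xp_x|R(x)-\bar R|.$$

Taking expectations gives $\Gamma\le2\delta^L$.

Finally, $w_x(0)\le B(t)$ for $t\le x$, and $u_x(0)\le A(t)$ for $t\ge x$. With (2), this gives the second inequality in (4). QED.

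Formula (3) involves a subtraction, which could ruin a relative error bound. The inequalities (4) will prevent this.

## 4 Influence functions with extra marks

Suppose each leaf is given a sorted list of real numbers, called its *marks*, which includes its spikes. The *table* of a function on a list of marks consists of its values at the marks and its integrals between consecutive marks.

**Table Lemma.** *If there are $P$ marks in all, then $O(P\log N)$ operations suffice to compute, for every leaf, the tables of its functions $A$, $B$ and $AB$ on its own marks.*

**Proof.** Let $F_v$ be the cumulative distribution function of node $v$. If $y$ has children $c$ and $c'$, then $F_y=F_cF_{c'}$ at a MAX node, and $1-F_y=(1-F_c)(1-F_{c'})$ at a MIN node. In both cases $F_y$ is affine in each child's function.

Each of $A$, $B$, $AB$ is the value at the leaf of a recurrence

$$\omega_{\rm root}=1,\qquad \omega_c=\ell_y(F_{c'})\,\omega_y,$$

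with $\ell_y$ affine. At MAX and MIN nodes respectively, $\ell_y(f)$ equals $f$ and $1$ for $A$, equals $1$ and $1-f$ for $B$, and equals $f$ and $1-f$ for $AB$. We treat one such recurrence.

*Splitting the tree.* A *closed piece* $[v]$ is the subtree at $v$. An *open piece* $[v,z]$ is the subtree at $v$ with the subtree at a descendant $z$ removed. The piece $[v,v]$ is empty. The size of a piece is the number of leaves of the original tree that it contains.

To split a closed piece $[v]$ of size $n\ge2$, descend repeatedly into the larger child, stopping at the first node $z$ with at most $2n/3$ leaves beneath it. It has more than $n/3$. The parts are $[v,z]$ and $[z]$, each of size at most $2n/3$.

The leaves of a nonempty open piece $[v,z]$ lie in subtrees hanging from the path from $v$ to $z$. Choose a weighted median $y$ on this path, with on-path child $c$ and off-path child $c'$, so that $[v,y]$ and $[c,z]$ each have at most half the size. The parts are $[v,y]$, $[c']$ and $[c,z]$.

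Any two successive splits multiply the size by at most $2/3$. So after $O(\log N)$ levels only closed single-leaf pieces remain. Pieces on one level have disjoint leaf sets. Given the subtree sizes, each split takes time linear in the size of the piece.

*Upward pass.* The marks of a piece are the merged marks of its leaves. Call a function *simple* on a piece if it is a right-continuous step function that jumps only at these marks.

For a closed piece $[v]$ we compute $F_v$. For an open piece $[v,z]$ we compute $f,g,\kappa$ such that

$$F_v=f+gF_z,\qquad \omega_z=\kappa\,\omega_v.$$

An empty piece has $(f,g,\kappa)=(0,1,1)$. A closed piece obtains $F_v=f+gF_z$ from its two parts. An open piece obtains $f,g$ by composing the affine maps $F_z\mapsto F_c\mapsto F_y\mapsto F_v$, and has

$$\kappa=\kappa_{[v,y]}\,\ell_y(F_{c'})\,\kappa_{[c,z]}.$$

By induction all these functions are simple on their pieces. Each is found in time linear in the number of marks of its piece.

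*Downward pass.* For a closed piece $[v]$ we compute the table of $\omega_v$. For an open piece $[v,z]$ we compute the tables of $\omega_v$ and $\omega_vF_z$. We start with $\omega_{\rm root}=1$.

In linear time we can add two tables, multiply a table by a simple function, or restrict a table to a sublist of marks by summing adjacent integrals. These operations suffice, as follows.

The parts of a closed piece $[v]$ need $\omega_v$, $\omega_vF_z$ and $\omega_z=\kappa_{[v,z]}\omega_v$. Both $F_z$ and $\kappa_{[v,z]}$ are simple on $[v]$.

The parts of an open piece $[v,z]$ need

$$\omega_v,\qquad \omega_vF_y,\qquad \omega_{c'}=\kappa_{[v,y]}\ell_y(F_c)\,\omega_v,\qquad \omega_c=\kappa_{[v,y]}\ell_y(F_{c'})\,\omega_v,\qquad \omega_cF_z.$$

Here $F_{c'}$ and $\kappa_{[v,y]}$ are simple on $[v,z]$, while $F_c$ and $F_y$ are affine in $F_z$ with simple coefficients. So each of the five functions is a combination of $\omega_v$ and $\omega_vF_z$ with simple coefficients.

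Each level costs $O(P)$ in each pass, and the single-leaf pieces receive the required tables. QED.

## 5 Where to put the marks

Let $u,w$ be nonnegative, nonincreasing, integrable functions on $[0,\infty)$. A *query* at $s$ returns $u(s)$, $w(s)$, $\int_0^su$ and $\int_0^sw$. A *round* is a batch of queries chosen together.

**Quadrature Lemma.** *Suppose $u(0)$, $w(0)$, $\int u$ and $\int w$ are known, and put $G=w(0)\int u+u(0)\int w$. For each integer $r\ge1$ we can compute a number $J$ with*

$$0\le\int_0^\infty uw-J\le4^{1-r}G,$$

*using $O(2^r)$ queries and operations, in at most $3r+3$ rounds. The queries of each round are produced in increasing order.*

**Proof.** If $G=0$, then $\int uw=0$ and we return 0. Otherwise let $\sigma=G/(u(0)w(0))$, and replace $u(s),w(s)$ by $u(\sigma s)/u(0)$ and $w(\sigma s)/w(0)$. This divides $\int uw$ by $G$. We may therefore assume that $G=1$ and that $h=u+w$ has $h(0)=2$ and $\int h=1$. By monotonicity, $h(s)\le\min(2,1/s)$.

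For an interval $I=[s,s']$, call $h(s)-h(s')$ its *drop*, and set

$$e(I)=|I|\,\big(h(s)-h(s')\big)^2.$$

Start with $I_0=[0,1]$ and $I_i=[2^{i-1},2^i]$ for $1\le i\le3r$. These satisfy $e(I_i)\le2^{2-i}$. In each round, query the new endpoints from left to right, then bisect every interval with $e(I)>\tau=8^{-r}$.

An interval produced by $j$ bisections has $e(I)\le2^{2-j}$. So nothing is bisected at depth $j\ge3r+2$, and there are at most $3r+3$ rounds.

To count the bisections inside $I_i$, put $\lambda_i=(e(I_i)/\tau)^{1/3}$. An interval bisected at depth $j$ has drop greater than $(2^j\tau/|I_i|)^{1/2}$. The drops at that depth sum to at most $(e(I_i)/|I_i|)^{1/2}$. Hence the number of bisections at depth $j$ is at most

$$\min\big(2^j,\ \lambda_i^{3/2}2^{-j/2}\big).$$

The depths with $2^j\le\lambda_i$ contribute at most $2\lambda_i$, and the others at most $4\lambda_i$. Also $\sum_i\lambda_i\le2^r\sum_{i\ge0}2^{(2-i)/3}\le8\cdot2^r$. So the final number of intervals is at most $48\cdot2^r+3r+1\le50\cdot2^r$.

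Return the sum over the final intervals

$$J=\sum_I\frac1{|I|}\int_Iu\int_Iw.$$

The error on $I$ is $|I|$ times the covariance of $u$ and $w$ at a uniform point of $I$. This covariance is nonnegative, since both functions are nonincreasing. If they fall by $\Delta u$ and $\Delta w$ across $I$, their standard deviations are at most $\Delta u/2$ and $\Delta w/2$. So the covariance is at most $\Delta u\,\Delta w/4\le(\Delta u+\Delta w)^2/16$, and the error on $I$ lies in $[0,\tau/16]$.

The omitted tail is at most $\int_{8^r}^\infty h^2/4\le\tau/4$. The total error is therefore at most $\frac{50}{16}4^{-r}+\frac14 8^{-r}\le4^{1-r}$. QED.

## 6 The whole algorithm and its running time

Let $r$ be the least integer with $4^{2-r}\le\epsilon$, so that $2^r=O(\epsilon^{-1/2})$. For each of the two trees from §3, do the following.

1. Apply the Table Lemma with only the spikes as marks. For every spike of every leaf, obtain $\mu_x$, $\nu_x$, $u_x(0)$, $w_x(0)$, $\int u_x$ and $\int w_x$. Compute $V_L$ and $\Gamma$ at each leaf.
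2. Run the Quadrature Lemma on all $K$ pairs $(u_x,w_x)$ in lockstep. To answer a round, add the marks $a(s)$ and $b(s)$ to the appropriate leaf for each query $s$, and apply the Table Lemma once. Then discard the added marks.
3. With $J_x$ the resulting estimates, output at each leaf
$$\tilde\delta=\Gamma-2\sum_xp_xJ_x,\qquad D_L=\max\Big(V_L,\ \frac{\tilde\delta}{1+\epsilon}\Big).$$

**Proof of the Approximation Theorem.** By (3), the Quadrature Lemma and (4),

$$0\le\tilde\delta-\delta^L\le2\cdot4^{1-r}\sum_xp_x(\mu_x+\nu_x)=2\cdot4^{1-r}\,\Gamma\le4^{2-r}\delta^L\le\epsilon\,\delta^L.$$

Together with $V_L\le\delta^L$, this gives the stated inequalities.

For the running time, note that a leaf's $F$ is constant between its consecutive marks. So every integral in step 1 and in (2) is a difference of prefix sums formed from the leaf's tables. The values $u_x(s)$ and $w_x(s)$ are table entries or zero.

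Each $a(s)$ or $b(s)$ is found by a binary search among the leaf's spikes and one linear interpolation. In a given round each spike contributes two monotone lists of marks, so merging them costs $O(\log K)$ per mark. A round with $P'$ queries therefore costs $O((K+P')\log K)$.

There are $O(r)$ rounds and $O(2^rK)$ queries in all. The total is $O(2^rK\log K)=O(\epsilon^{-1/2}K\log K)$. QED.

## 7 Subsets of leaves

Appendix B of [2] ends by asserting that $\delta^S\le2V_S$ for every set $S$ (equation (40) there). Here is a counterexample with nine leaves.

Move 1 is a leaf of value 0. The other four moves have values $\min(X_i,Y_i)$. Each $X_i$ is $\pm1$ with equal probability. Each $Y_i$ is $1$ with probability $0.1$ and $-1$ otherwise. Take $S=\{X_1,\dots,X_4\}$.

Then $Q=1$ if $X_i=Y_i=1$ for some $i$, and $Q=0$ otherwise. If $j$ of the $Y_i$ equal 1, the mean absolute deviation of $Q$ is $2(2^{-j}-4^{-j})$. If $Z$ of the $X_i$ equal 1, the mean of $Q$ is $1-0.9^Z$. Hence

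$$\delta^S=2(0.95^4-0.925^4)=0.1648\ldots,\qquad V_S=\mathbf E\,|0.9^Z-0.95^4|=0.0659\ldots.$$

The argument in [2] needs one ordering of the values of $X_S$ along which $Q$ is monotone, whatever the other leaves do. Here $Q$ may follow $X_1$ alone or $X_2$ alone, so there is no such ordering.

Let $C_k$ be the least constant such that $\delta^S\le C_kV_S$ for all trees of §2 and all sets $S$ of $k$ leaves.

**Subset Theorem.** *$C_1=C_2=2$. For every $k\ge3$ we have $C_k>2$ and*

$$\sqrt k\le C_k\le2\sqrt{k-1}.$$

The proof is in Appendix A. Since $C_1=2$, while $\delta^L=V_L$ for two-spike leaves, no fixed rescaling of $V_L$ can improve on (1).

## 8 The cost of precision

The 3SUM problem asks whether three given sets of integers contain $a$, $b$, $c$ respectively with $a+b=c$.

**Precision Theorem.** *3SUM for three $n$-element subsets of $\{1,\dots,H\}$ reduces, in $O(n\log n)$ operations, to the following task: approximate all $\delta^L$ within a factor $1+1/(400n^2H)$, in one tree of depth at most 4 with $O(n)$ spikes.*

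The proof is in Appendix B. Suppose the bound in the Approximation Theorem could be replaced by $K^{1+o(1)}\epsilon^{-o(1)}$, or all $\delta^L$ could be computed exactly in $K^{1+o(1)}$ operations. Then 3SUM on integers of polynomial size would take $n^{1+o(1)}$ operations in the same cost model.

The conjecture that 3SUM needs essentially quadratic time was recently refuted [1], and a randomized $O(n^{1.921})$ bound has been reported [21]. Our reduction does not use that conjecture, and no near-linear algorithm is known.

## 9 Conclusion

On minimax trees with independent, finitely supported leaves, the relevance $\delta^L$ can be found to any fixed relative accuracy in a near-linear number of operations. For sets of leaves, the expected step size can fall short of the relevance by a factor of order $\sqrt{|S|}$, and by no more.

We have counted exact arithmetic operations, and have not studied roundoff or playing strength. We do not know whether the exponent $1/2$ of $1/\epsilon$ is best possible, or the exact value of $C_k$ for $k\ge3$. The main open question is whether a similar scheme exists for the other measure that Baum and Smith wanted but could not compute: the gain in decision quality from expanding a leaf last ([2], §7.3).

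## Appendix A: Proof of the Subset Theorem

Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality [6, 18]: if a Borel set has standard Gaussian measure at least $\Phi(t)$, then any Borel set containing its translates by all vectors of length at most $\rho$ has measure at least $\Phi(t+\rho)$.

Put $c_k=\sqrt{\max(1,k-1)}$. Let $z$ be a standard Gaussian vector in $\mathbb R^k$, and let $s=\sum_iz_i/\sqrt k$.

**Lemma.** *If a Borel set $\Omega\subseteq\mathbb R^k$ is closed under increasing any coordinate, and $\Pr(z\in\Omega)=p$, then*

$$\mathbf E[\mathbf 1_\Omega(z)\operatorname{sgn}s]\ge p(1-p)/c_k.$$

**Proof.** Assume $0<p<1$, the other cases being trivial. For $k=1$ the set is a half-line and the left side is $\min(p,1-p)$. So let $k\ge2$.

Write $z=s\mathbf e+\zeta$, where $\mathbf e=(1,\dots,1)/\sqrt k$ and $\zeta$ is an independent standard Gaussian vector in $\mathbf e^\perp$. Let $q(s)$ be the Gaussian measure of the slice $\Omega_s=\{\zeta:s\mathbf e+\zeta\in\Omega\}$.

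We compare $\Omega$ with the half-space $\{z_1>t\}$ of the same measure $p$. Since $\zeta_1$ has variance $1-1/k$, its slices have measure

$$q^*(s)=\Phi\Big(\frac{s-t\sqrt k}{\sqrt{k-1}}\Big).$$

A vector $\xi\in\mathbf e^\perp$ of length at most $\rho$ has $|\xi_i|\le\rho\sqrt{1-1/k}$ for all $i$. So $\rho\sqrt{k-1}\,\mathbf e+\xi$ has nonnegative coordinates, and therefore $\Omega_s+\xi\subseteq\Omega_{s+\rho\sqrt{k-1}}$. By isoperimetry, if $q(s)\ge q^*(s)$, then $q(s')\ge q^*(s')$ for all $s'>s$.

Thus $q-q^*$ changes sign at most once, from negative to nonnegative. For one of $c=\pm1$ it follows that $(q-q^*)(\operatorname{sgn}s-c)\ge0$ almost everywhere. Since $\mathbf E(q-q^*)=0$, we conclude that

$$\mathbf E[\mathbf 1_\Omega\operatorname{sgn}s]\ge\mathbf E\big[\mathbf 1[z_1>t]\operatorname{sgn}s\big].$$

Let $\psi=2\Phi-1$. Then $\mathbf E[\operatorname{sgn}s\mid z_1]=\psi(z_1/\sqrt{k-1})$. The function $\psi$ is odd, and concave on $[0,\infty)$. Hence the right side above equals

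$$\int_{|t|}^\infty\psi\Big(\frac y{\sqrt{k-1}}\Big)d\Phi(y)\ \ge\ \frac1{\sqrt{k-1}}\int_{|t|}^\infty\psi\,d\Phi=\frac{p(1-p)}{\sqrt{k-1}}.$$

QED.

**Upper bounds.** The loss $Q=\max(0,M-v_1)$ is nonincreasing in the leaves beneath move 1 and nondecreasing in the others. Represent each of the $k$ leaves in $S$ as a monotone step function of its own coordinate $z_i$. Choose the directions so that $Q$ is nondecreasing in $z$, whatever the values of the other leaves.

Fix those other leaves. Then $Q$ is a constant plus a finite sum $\sum_jd_j\mathbf 1_{\Omega_j}(z)$, with $d_j>0$ and each $\Omega_j$ as in the Lemma, of measure $p_j$. By the triangle inequality, the Lemma and $\mathbf E\operatorname{sgn}s=0$,

$$\mathbf E_z|Q-\mathbf E_zQ|\le\sum_j2d_jp_j(1-p_j)\le2c_k\,\mathbf E_z[Q\operatorname{sgn}s].$$

The function $\operatorname{sgn}s$ does not depend on the other leaves. Averaging over them gives

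$$\delta^S\le2c_k\,\mathbf E\big[(\mathbf E[Q\mid X_S]-\mathbf EQ)\operatorname{sgn}s\big]\le2c_kV_S.$$

**Lower bounds.** Fix $0<p<1/2$ and let $\theta>0$ be small. Move 1 is a leaf $Z$. There are $k$ other moves, with values $\min(X_i,Y_i)$. The distributions are:

- $Z=-1$ with probability $\theta$, and $Z=0$ otherwise;
- $X_i=1$ and $X_i=-1$ with probability $p$ each, and $X_i=0$ otherwise;
- $Y_i=1$ with probability $\theta^2$, $Y_i=0$ with probability $\theta$, and $Y_i=-1$ otherwise.

For small $\theta$, move 1 has the largest mean. Take $S=\{X_1,\dots,X_k\}$.

For each $i$, consider two events, in both of which $Y_j=-1$ for all $j\ne i$. On the event $Z=-1$, $Y_i=0$, we have $Q=\mathbf 1[X_i\ge0]$. On the event $Z=0$, $Y_i=1$, we have $Q=\mathbf 1[X_i=1]$.

These $2k$ events are disjoint, and each has probability $\theta^2+O(\theta^3)$. Off their union, $Q$ vanishes for all values of $X_S$, except on an event of probability $O(\theta^3)$. Each of the two indicators has mean absolute deviation $2p(1-p)$, and their sum is $X_i+1$. Therefore

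$$\delta^S=4kp(1-p)\theta^2+O(\theta^3),\qquad V_S=\theta^2\,\mathbf E\Big|\sum_iX_i\Big|+O(\theta^3).$$

Letting $\theta\to0$,

$$C_k\ge\frac{4kp(1-p)}{\mathbf E|X_1+\dots+X_k|}.$$

- For $k=1$ this is $2(1-p)$, which tends to 2 as $p\to0$.
- For $k=2$ the denominator is $4p(1-p)$, and the ratio is 2.
- For $k=3$ and $p=1/3$ the denominator is $10/9$, and the ratio is $12/5$.
- For $k\ge4$ and $p=1/3$ the denominator is at most $\sqrt{2k/3}$. The ratio is then at least $\sqrt{32k/27}>\sqrt k\ge2$.

QED.

## Appendix B: Proof of the Precision Theorem

Let the sets be $\mathcal A,\mathcal B,\mathcal C$. Put $\epsilon=1/(400n^2H)$ and $\eta=\epsilon/(3n)$.

Let $Z$ be uniform on $\{a-2H:a\in\mathcal A\}$, and $Z'$ uniform on $\{b+2H:b\in\mathcal B\}$. For each of the at most $3n$ integers $y$ within distance 1 of $\mathcal C$, create two leaves. The leaf $X_y$ is uniform on $\{-4H,\ y/2,\ 4H\}$. The leaf $Y_y$ is $4H$ with probability $\eta$ and $-4H$ otherwise. The root has two moves,

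$$v_1=Z,\qquad v_2=\min\Big(Z',\ \max_y\min(X_y,Y_y)\Big).$$

Move 1 is the favorite, since $\mathbf Ev_2\le-4H+8H\epsilon<-2H<\mathbf Ev_1$.

Write $\delta_y$ for the relevance of $X_y$, and $D_y$ for an estimate with $D_y\le\delta_y\le(1+\epsilon)D_y$. With all other leaves fixed, the mean absolute deviation of $Q$ over $X_y$ lies in $[0,4H]$. It is zero if $Y_y=-4H$.

Given $Y_y=4H$, all other $Y$-leaves equal $-4H$ with probability at least $1-\epsilon$. In that case $Q+Z$ takes the values $Z<y/2<Z'$ with probability $1/3$ each. Its mean absolute deviation is then $(Z'-Z)/3+|y-Z-Z'|/9$. The average of this over $Z$ and $Z'$ is

$$\varphi(y)=\frac{\mathbf E(Z'-Z)}3+\frac1{9n^2}\sum_{a\in\mathcal A,\,b\in\mathcal B}|y-a-b|.$$

It follows that $|\delta_y/\eta-\varphi(y)|\le4H\epsilon$. Since $\delta_y\le4H\eta$, we also have $|D_y/\eta-\varphi(y)|\le8H\epsilon$.

For $c\in\mathcal C$,

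$$\varphi(c-1)-2\varphi(c)+\varphi(c+1)=\frac2{9n^2}\,\#\{(a,b)\in\mathcal A\times\mathcal B:a+b=c\}.$$

The number $(D_{c-1}-2D_c+D_{c+1})/\eta$ differs from this by at most $32H\epsilon<1/(9n^2)$. So it exceeds $1/(9n^2)$ exactly when $c\in\mathcal A+\mathcal B$. Testing each $c\in\mathcal C$ decides the instance. QED.
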